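\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\rest}[2]{#1{\restriction}_{#2}}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\Pf}{Pf}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\{0,1\}^*}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\textbf{A Counting Proof of the Phase Transition between\\
Unidirectionality and Bidirectionality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
For each computable temperature $T\in(0,1]$, Tadaki determined which order functions bound, up to an additive constant, the query size of reductions between the partition function $Z(T)$ and the halting set of an optimal prefix-free machine. The best bounds in the two directions are inverse to each other when $T<1$, whereas no such pair of bounds exists when $T=1$. We give a short, self-contained proof of these theorems at full strength. Its main step counts the dyadic intervals visited by the partial sums of $Z(T)$, and amounts to summing two geometric series. All lower bounds come from one application of Berry's paradox. No theorem on randomness or partial randomness is used.
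\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic information theory, weak truth-table reducibility, query size, Chaitin $\Omega$ number, partition function, halting problem, phase transition
\end{quotation}

\section{Introduction}

A weak truth-table reduction is a Turing reduction whose queries obey some computable bound. Keeping track of that bound gives a finer way to compare two sets, which Tadaki \cite{T11,T12} formulated as follows.

\begin{definition}[reducibility in query size $f$, Tadaki \cite{T11}]
For $A,B\subset\X$ and $f\colon\N\to\N$, the set $A$ is \emph{reducible to $B$ in query size $f$} if some oracle Turing machine decides $A$ with oracle $B$ and, on input $x$, asks about no string longer than $f(\abs{x})$.
\qed
\end{definition}

His application concerns the \emph{partition function}
\[
  Z_V(T)=\sum_{p\in\Dom V}2^{-\abs{p}/T}\qquad(0<T\le1)
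\]
of an optimal prefix-free machine $V$ \cite{T02}. Its value at $T=1$ is Chaitin's number $\Omega_V$ \cite{C75}, which Calude and Nies \cite{CN97} showed to be weak truth-table equivalent to the halting problem.

Let $V$ and $W$ be optimal prefix-free machines and let $T$ be computable. Let $f$ be an \emph{order function}, that is, a non-decreasing unbounded total recursive function from $\N$ to $\N$. Write $\Pf(\alpha)$ for the set of prefixes of the binary expansion of $\alpha$. The main theorems of \cite{T11} say that a reduction in query size $f(n)+O(1)$ exists exactly under the following conditions.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & $\Pf(Z_V(T))$ reducible to $\Dom W$ & $\Dom W$ reducible to $\Pf(Z_V(T))$\\ \hline
$T=1$ & $\sum_n 2^{n-f(n)}<\infty$ & $n\le f(n)+O(1)$\\
$0<T<1$ & $Tn\le f(n)+O(1)$ & $n/T\le f(n)+O(1)$
\end{tabular}
\end{center}
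Thus a round trip between the two sets need lose only a constant number of bits when $T<1$ (\emph{bidirectionality}), but must lose unboundedly many when $T=1$ (\emph{unidirectionality}).

In this paper we prove the whole table, and with it the phase transition, from Kraft's inequality and the definition of optimality. The idea is to consider the set $S_n$ of dyadic intervals of length $2^{-n}$ that the partial sums of $Z_V(T)$ visit. This set is recursively enumerable, and its last member gives the first $n$ bits of $Z_V(T)$. It can be found with queries of size $f(n)+O(1)$ whenever $\sum_n2^{-f(n)}\#S_n<\infty$. For $T=1$ the trivial estimate $\#S_n\le2^n$ is enough. For $T<1$ an elementary calculation gives $\sum_n2^{-Tn}\#S_n<\infty$. The proof also shows that the left column of the table holds for every total recursive $f$, monotone or not.

\subsection{Relation to Earlier Work}

The table and the phase transition are due to Tadaki. Our contribution is the proof, which we compare with the text of \cite{T11}.

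The largest saving is for $T<1$, where we know of no earlier argument other than Tadaki's. He first builds an auxiliary partially random real, using an extension lemma of Reimann and Stephan \cite{RS05} and Calude, Hay, and Stephan \cite{CHS11} that rests on symmetry of information. He passes from this real to $Z_V(T)$ by the characterization of partially random r.e.\ reals through domination \cite{T09b}. This yields only an approximation of $Z_V(T)$. To obtain its bits, he proves that the binary expansion has bounded runs of equal digits, which needs sharp complexity bounds on the prefixes. The count in Section~\ref{count} replaces all of these steps.

For the lower bounds, \cite{T11} uses a theorem on the complexity of the slowest halting programs and, at $T=1$, the Ample Excess Lemma of Miller and Yu \cite{MY08}. There is also a counterpart of the $T=1$ criterion for busy beaver functions, which goes back to G\'acs \cite{G83} and which Andreev \cite[Theorem~2(ii)]{A17} proves by a game. We use neither those theorems nor a game, and instead intersect finitely many lists of candidates. The accompanying arithmetic is not new: grouping terms by the value of $f$ occurs in both \cite{T11} and \cite{A17}, and a form of inequality \eqref{Dsum} occurs in \cite{A17}.

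Our other tools are also familiar, and we prove them in the form needed. Lemma~\ref{coding} merges a weak form of the Kraft--Chaitin theorem \cite{C75} with the idea of \cite[Theorem~3.6]{T09a}. Lemmas~\ref{berry} and \ref{chaitin} adapt Chaitin's proof that $\Omega$ is random, which was extended to $T<1$ in \cite{T02}. Counting the stages of an r.e.\ oracle is standard; see, for instance, Barmpalias, Fang, and Lewis-Pye \cite[Theorem~1.6(i)]{BFL16}. For $T=1$, Tadaki already recovers a prefix as the largest member of an r.e.\ set, namely the whole left cut. We keep only the visited part of that cut. Finally, estimating the size of a subset of the line by its gaps is a classical method of fractal geometry; see Besicovitch and Taylor \cite{BT54} and Lapidus and Pomerance \cite{LP93}.

\subsection{Organization of the Paper}

Section~\ref{prelim} fixes notation, and Section~\ref{tools} contains the lemmas common to all temperatures. Section~\ref{uni} treats $T=1$. Section~\ref{count} counts the visited intervals, and Section~\ref{bi} applies the count to $T<1$. Section~\ref{remarks} contains two remarks. The theorems in Sections~\ref{uni} and \ref{bi} carry the same numbers as in \cite{T11}.

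\section{Preliminaries}\label{prelim}

\subsection{Basic Notation}

We write $\N=\{0,1,2,\dots\}$, and $\#A$ for the cardinality of $A$. Binary strings, and finite sets of them, are coded by natural numbers in the canonical way. For $A\subset\X$ and $n\in\Z$, put $\rest{A}{n}=\{x\in A\mid\abs{x}\le n\}$. A string $x$ names the open dyadic interval
\[
  I_x=(0.x,\ 0.x+2^{-\abs{x}}).
\]
For a real $\alpha$, the string $\rest{\alpha}{n}$ consists of the first $n$ bits of its fractional part, in the expansion with infinitely many zeros, and $\Pf(\alpha)=\{\rest{\alpha}{n}\mid n\in\N\}$. If $\alpha$ is computable, then $\lfloor\alpha n\rfloor$ and $\lceil\alpha n\rceil$ are recursive functions of $n$, as one sees by treating rational and irrational $\alpha$ separately.

We abbreviate ``recursively enumerable'' to ``r.e.'' Sets $L_0,L_1,\dots$ are \emph{uniformly r.e.} if $\{(n,x)\mid x\in L_n\}$ is r.e. For two sequences of finite objects, we say that \emph{$y_n$ is computable from $x_n$} if a single partial recursive function $\Psi$ satisfies $\Psi(n,x_n)=y_n$ for all $n$.

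\subsection{Algorithmic Information Theory}

A \emph{prefix-free machine} is a partial recursive function $F$ from strings to strings such that no member of $\Dom F$ is a proper prefix of another. Equivalently, the intervals $I_p$ with $p\in\Dom F$ are disjoint. This gives \emph{Kraft's inequality} $\sum_{p\in\Dom F}2^{-\abs{p}}\le1$. Put $H_F(y)=\min\{\abs{p}\mid F(p)=y\}$. A prefix-free machine $W$ is \emph{optimal} if for each prefix-free machine $F$ there is a constant $c$ such that $H_W(F(p))\le\abs{p}+c$ for all $p\in\Dom F$.

\emph{Throughout the paper, $V$ and $W$ are arbitrary optimal prefix-free machines.} By Kraft's inequality, $0<Z_V(T)\le\Omega_V\le1$ for $0<T\le1$.

\section{\boldmath Reducibility in Query Size $f$}\label{tools}

``Query size $f(n)+O(1)$'' means query size $f(n)+c$ for some $c\in\N$.

\begin{definition}[Tadaki \cite{T11}]
The computation from $A$ to $B$ is \emph{unidirectional} if $g(f(n))-n$ is unbounded for all order functions $f$ and $g$ such that $B$ is reducible to $A$ in query size $f$ and $A$ is reducible to $B$ in query size $g$. The computations between $A$ and $B$ are \emph{bidirectional} if neither the one from $A$ to $B$ nor the one from $B$ to $A$ is unidirectional.
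\qed
\end{definition}

We use two immediate consequences of the definition of query size.
\begin{itemize}
\item[(R1)] If $g$ is total recursive and $\Pf(\alpha)$ is reducible to $B$ in query size $g$, then $\rest{\alpha}{n}$ is computable from $\rest{B}{g(n)}$.
\item[(R2)] If $g$ is an order function, then $A$ is reducible to $\Pf(\alpha)$ in query size $g$ if and only if $\rest{A}{n}$ is computable from $\rest{\alpha}{g(n)}$.
\end{itemize}
For (R1), run the reduction on all strings of length $n$. For (R2), run it on all strings of length at most $n$; conversely, $\rest{\alpha}{g(n)}$ is found by querying all strings of length $g(n)$.

\subsection{The Halting Set}

The first lemma produces reductions, and the second rules them out.

\begin{lemma}\label{coding}
Let $S\subset\X$ be r.e.\ and let $f\colon\N\to\N$ be total recursive. If $\sum_{x\in S}2^{-f(\abs{x})}<\infty$, then $S$ is reducible to $\Dom W$ in query size $f(n)+O(1)$.
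\end{lemma}

\begin{proof}
We may assume that $S$ is infinite. Enumerate it without repetition as $x_0,x_1,\dots$, and put $\ell_i=f(\abs{x_i})+d$, where $d\in\N$ is so large that $\sum_i2^{1-\ell_i}\le1$. Lay intervals of lengths $2^{1-\ell_0},2^{1-\ell_1},\dots$ end to end, starting at $0$. Inside the $i$th one we can effectively find an interval $I_{q_i}$ with $\abs{q_i}=\ell_i$. Then $q_i\mapsto i$ is a prefix-free machine, so there is $c\in\N$ with $H_W(i)\le f(\abs{x_i})+c$ for all $i$.

To decide whether $x\in S$, query all strings of length at most $f(\abs{x})+c$ and run $W$ on those in $\Dom W$. Accept if and only if $x=x_i$ for one of the outputs $i$.
\end{proof}

\begin{lemma}\label{berry}
Let $a\colon\N\to\Z$ and $b\colon\N\to\Q$ be total recursive, and let $L_n$ be uniformly r.e.\ sets with $\#L_n\le b(n)$. If there are $x_n\in L_n$ such that $\rest{\Dom W}{a(n)}$ is computable from $x_n$, then $2^{a(n)}=O(b(n))$.
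\end{lemma}

\begin{proof}
Let $\Psi(n,x_n)=\rest{\Dom W}{a(n)}$ with $\Psi$ partial recursive, and suppose that the conclusion fails. Then from $k$ we can compute an $n_k$ with $b(n_k)\le2^{a(n_k)-2k}$. Since $b(n_k)\ge1$, the exponent is non-negative.

The strings $1^k0u$ with $\abs{u}=a(n_k)-2k$ form a prefix-free set. On such a string, let a machine $F$ read $u$ as a binary number $j\ge0$ and wait for the $(j+1)$st distinct element $x$ enumerated into $L_{n_k}$. It then runs $W$ on every member of the finite set $\Psi(n_k,x)$, and outputs the least string that is not among the results. On other strings $F$ is undefined.

For each $k$, some $u$ selects $x=x_{n_k}$. On this input $F$ halts, with an output $y_k$ that has no $W$-program of length at most $a(n_k)$. By optimality,
\[
  a(n_k)<H_W(y_k)\le(k+1)+(a(n_k)-2k)+O(1),
\]
which is false for large $k$.
\end{proof}

In particular, the domain of an optimal prefix-free machine is not recursive. Otherwise the lemma would apply with $L_n=\{0\}$, $a(n)=n$, and $b(n)=1$.

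The stages of an enumeration give a list of candidates for $\rest{\Dom W}{m}$. Let $E_t$ consist of the first $t$ strings in a fixed recursive enumeration of $\Dom W$, and put
\[
  D_m=\{\rest{E_t}{m}\mid t\in\N\}.
\]
The sets $D_m$ are uniformly r.e., and $\rest{\Dom W}{m}\in D_m$. Since $\#D_m=1+\#(\rest{\Dom W}{m})$, Kraft's inequality gives
\begin{equation}\label{Dsum}
  \sum_{m=0}^\infty2^{-m}\#D_m=2+\sum_{p\in\Dom W}2^{1-\abs{p}}\le4.
\end{equation}

\subsection{The Partition Function}

Fix a computable $T\in(0,1]$ and write $Z=Z_V(T)$. Let $p_1,p_2,\dots$ be a recursive enumeration of $\Dom V$ without repetition. The partial sums
\[
  z_s=\sum_{i=1}^s2^{-\abs{p_i}/T}\qquad(s\in\N)
\]
are uniformly computable reals that increase from $z_0=0$ to $Z$.

\begin{lemma}\label{chaitin}
The real $Z$ is irrational, and there is $c_0\in\N$ such that $\rest{\Dom W}{\lfloor Tn\rfloor-c_0}$ is computable from $\rest{Z}{n}$.
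\end{lemma}

\begin{proof}
Given $n$ and a rational $q$ with $q<Z\le q+2^{-n}$, search for an $s$ with $z_s>q$. Then $Z-z_s<2^{-n}$. A string $p\in\Dom V$ with $\abs{p}\le Tn$ contributes at least $2^{-n}$ to $Z$, so it is among $p_1,\dots,p_s$. We have thus found $\rest{\Dom V}{\lfloor Tn\rfloor}$.

If $Z$ were rational, the choice $q=Z-2^{-n}$ would make $\Dom V$ recursive. Hence $Z$ is an irrational number in $(0,1)$, and we may take $q=0.(\rest{Z}{n})$. Finally, by Kraft's inequality and Lemma~\ref{coding} for the machine $V$, the set $\Dom W$ is reducible to $\Dom V$ in query size $n+c_0$ for some $c_0$.
\end{proof}

Our list of candidates for $\rest{Z}{n}$ is
\[
  S_n=\{x\in\{0,1\}^n\mid z_s\in I_x\text{ for some }s\}.
\]
These sets are uniformly r.e., because the intervals are open. Since $Z$ is irrational, it lies in the interval named by $\rest{Z}{n}$. The partial sums eventually enter this interval and never pass it. Hence, in the lexicographic order,
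\begin{equation}\label{max}
  \rest{Z}{n}=\max S_n.
\end{equation}

\begin{lemma}\label{upper}
Let $f\colon\N\to\N$ be total recursive. If $\sum_n2^{-f(n)}\#S_n<\infty$, then $\Pf(Z)$ is reducible to $\Dom W$ in query size $f(n)+O(1)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{coding} to $S=\bigcup_nS_n$. Given $x$ of length $n$, run the resulting reduction on all strings of length $n$ to find $S_n$. By \eqref{max}, $x\in\Pf(Z)$ if and only if $x=\max S_n$.
\end{proof}

\section{Unidirectionality}\label{uni}

The theorems of this section concern $T=1$, where $Z=\Omega_V$.

\begin{theorem}[Tadaki \cite{T11}, for order functions]\label{uniI}
For a total recursive function $f\colon\N\to\N$, the following are equivalent:
\begin{enumerate}
\item $\Pf(\Omega_V)$ is reducible to $\Dom W$ in query size $f(n)+O(1)$.
\item $\sum_{n=0}^\infty2^{n-f(n)}<\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Tadaki \cite{T11}]\label{uniII}
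For an order function $f$, the following are equivalent:
\begin{enumerate}
\item $\Dom W$ is reducible to $\Pf(\Omega_V)$ in query size $f(n)+O(1)$.
\item $n\le f(n)+O(1)$.
\end{enumerate}
\end{theorem}

Before proving these theorems, we deduce the first half of the phase transition.

\begin{theorem}[Tadaki \cite{T11}]
Both the computation from $\Pf(\Omega_V)$ to $\Dom W$ and the computation from $\Dom W$ to $\Pf(\Omega_V)$ are unidirectional.
\end{theorem}

\begin{proof}
Let $f$ and $g$ be order functions such that $\Dom W$ is reducible to $\Pf(\Omega_V)$ in query size $f$ and $\Pf(\Omega_V)$ is reducible to $\Dom W$ in query size $g$. By Theorem~\ref{uniII}, $f(n)-n$ is bounded below. By Theorem~\ref{uniI}, $g(n)-n\to\infty$. Hence both $g(f(n))-n$ and $f(g(n))-n$ tend to infinity.
\end{proof}

\subsection{The Proof of Theorem~\ref{uniI}}

\begin{proof}
(ii) $\Rightarrow$ (i). Apply Lemma~\ref{upper} with $\#S_n\le2^n$.

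(i) $\Rightarrow$ (ii). Let $g=f+c$ be the query size. By (R1), there is a partial recursive $\Phi$ with $\Phi(n,\rest{\Dom W}{g(n)})=\rest{\Omega_V}{n}$ for all $n$. Let $L_N$ consist of those $x\in\{0,1\}^N$ such that, for every $n\le N$, the prefix of $x$ of length $n$ equals $\Phi(n,E)$ for some $E\in D_{g(n)}$. These sets are uniformly r.e., and $\rest{\Omega_V}{N}\in L_N$.

The members of $L_N$ have at most $\#D_{g(n)}$ different prefixes of length $n$, so
\[
  2^n\,\#L_N\le2^N\,\#D_{g(n)}\qquad(n\le N).
\]
A sum of distinct powers of two is at most twice its largest term. Hence, for each $m$,
\[
  \sum_{n\le N,\ g(n)=m}2^n\,\#L_N\le2^{N+1}\,\#D_m.
\]
Multiply by $2^{-m}$ and sum over $m$. By \eqref{Dsum},
\[
  \#L_N\le\frac{2^{N+3}}{r(N)},\qquad\text{where}\quad r(N)=\sum_{n=0}^N2^{n-g(n)}.
\]
This bound is a rational-valued recursive function of $N$. By Lemma~\ref{chaitin}, $\rest{\Dom W}{N-c_0}$ is computable from the member $\rest{\Omega_V}{N}$ of $L_N$. Lemma~\ref{berry} now gives $2^{N-c_0}=O(2^N/r(N))$. Thus $r(N)$ is bounded, which is (ii).
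\end{proof}

\subsection{The Proof of Theorem~\ref{uniII}}\label{both}

We prove a statement that will also serve for $T<1$. Theorem~\ref{uniII} is its case $T=1$, in which the hypothesis on $S_n$ is trivial.

\begin{lemma}\label{reverse}
Let $T\in(0,1]$ be computable, suppose that $\#S_n=O(2^{Tn})$, and let $f$ be an order function. Then $\Dom W$ is reducible to $\Pf(Z)$ in query size $f(n)+O(1)$ if and only if $n/T\le f(n)+O(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{chaitin}, $\rest{\Dom W}{n}$ is computable from $\rest{Z}{\lceil(n+c_0)/T\rceil}$. With (R2), this proves the ``if'' part.

Conversely, let $g=f+c$ be the query size. By (R2), $\rest{\Dom W}{n}$ is computable from $\rest{Z}{g(n)}$, which belongs to $S_{g(n)}$. Apply Lemma~\ref{berry} with $L_n=S_{g(n)}$, $a(n)=n$, and $b(n)=C2^{\lceil Tg(n)\rceil}$ for a large integer $C$. It gives $n\le Tg(n)+O(1)$.
\end{proof}

\section{\boldmath $T$-Convergent Sequences}\label{count}

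An increasing sequence is called \emph{$T$-convergent} \cite{T09b} if the $T$th powers of its increments have a finite sum. The sequence $z_s$ has this property, since its increments $\delta_s=z_s-z_{s-1}$ satisfy
\begin{equation}\label{gaps}
  \sum_{s=1}^\infty\delta_s^T=\sum_{s=1}^\infty2^{-\abs{p_s}}\le1.
\end{equation}
For $T<1$, this forces the sequence to visit few dyadic intervals.

\begin{theorem}\label{sparse}
If $0<T<1$, then $\sum_{n=0}^\infty2^{-Tn}\#S_n<\infty$.
\end{theorem}

\begin{proof}
The intervals $I_x$ with $x\in S_n$ are disjoint, and each of their points is within $2^{-n}$ of a partial sum. So their union lies in $[0,Z+2^{-n}]$, and it meets the gap $[z_{s-1},z_s]$ only within $2^{-n}$ of the two ends of that gap. Comparing lengths, we get
\[
  2^{-n}\#S_n\le2^{-n}+\sum_{s=1}^\infty\min\{\delta_s,\,2\cdot2^{-n}\},
\]
and hence
\begin{equation}\label{level}
  \#S_n\le1+2\sum_{s=1}^\infty\min\{2^n\delta_s,\,1\}.
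\end{equation}
For any $\delta>0$,
\begin{equation}\label{geometric}
\begin{split}
  \sum_{n=0}^\infty2^{-Tn}\min\{2^n\delta,1\}
  &=\delta^T\Biggl(\,\sum_{n:\,2^n\delta\le1}(2^n\delta)^{1-T}+\sum_{n:\,2^n\delta>1}(2^n\delta)^{-T}\Biggr)\\
  &\le\delta^T\left(\frac1{1-2^{-(1-T)}}+\frac1{1-2^{-T}}\right),
\end{split}
\end{equation}
because both sums in parentheses are geometric with all terms at most $1$. Write the last expression as $C_T\delta^T$. Multiplying \eqref{level} by $2^{-Tn}$ and summing over $n$ gives
\[
  \sum_{n=0}^\infty2^{-Tn}\#S_n\le\frac1{1-2^{-T}}+2C_T\sum_{s=1}^\infty\delta_s^T,
\]
which is finite by \eqref{gaps}.
\end{proof}

\section{Bidirectionality}\label{bi}

\begin{theorem}[Tadaki \cite{T11}, for order functions]\label{biI}
For a computable $T\in(0,1)$ and a total recursive function $f\colon\N\to\N$, the following are equivalent:
\begin{enumerate}
\item $\Pf(Z_V(T))$ is reducible to $\Dom W$ in query size $f(n)+O(1)$.
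\item $Tn\le f(n)+O(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Tadaki \cite{T11}]\label{biII}
For a computable $T\in(0,1]$ and an order function $f$, the following are equivalent:
\begin{enumerate}
\item $\Dom W$ is reducible to $\Pf(Z_V(T))$ in query size $f(n)+O(1)$.
\item $n/T\le f(n)+O(1)$.
\end{enumerate}
\end{theorem}

These give the second half of the phase transition.

\begin{theorem}[Tadaki \cite{T11}]
For every computable $T\in(0,1)$, the computations between $\Pf(Z_V(T))$ and $\Dom W$ are bidirectional.
\end{theorem}

\begin{proof}
For large $c$, Theorems~\ref{biI} and \ref{biII} provide reductions in the two directions whose query sizes are the order functions $g(n)=\lceil Tn\rceil+c$ and $f(n)=\lceil n/T\rceil+c$. Both $g(f(n))-n$ and $f(g(n))-n$ are bounded.
\end{proof}

\subsection{The Proof of Theorem~\ref{biI}}

\begin{proof}
(ii) $\Rightarrow$ (i). We have $2^{-f(n)}=O(2^{-Tn})$, so Theorem~\ref{sparse} gives the hypothesis of Lemma~\ref{upper}.

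(i) $\Rightarrow$ (ii). Let $g=f+c$ be the query size. By (R1) and Lemma~\ref{chaitin}, $\rest{\Dom W}{\lfloor Tn\rfloor-c_0}$ is computable from $\rest{\Dom W}{g(n)}$, which belongs to $D_{g(n)}$. By \eqref{Dsum}, $\#D_{g(n)}\le2^{g(n)+2}$. Lemma~\ref{berry} with $L_n=D_{g(n)}$ gives $\lfloor Tn\rfloor-c_0\le g(n)+O(1)$.
\end{proof}

\subsection{The Proof of Theorem~\ref{biII}}

\begin{proof}
The bound $\#S_n=O(2^{Tn})$ is trivial for $T=1$, and follows from Theorem~\ref{sparse} for $T<1$. Apply Lemma~\ref{reverse}.
\end{proof}

\section{Concluding Remarks}\label{remarks}

The hypothesis $T<1$ enters the proof at one point, the first geometric sum in \eqref{geometric}. For $T<1$, an increment $\delta$ costs $O(\delta^T)$ over all scales together. At $T=1$ the ratio of that sum becomes $1$, and the increment is charged $\delta$ at each of about $\log_2(1/\delta)$ scales. Theorem~\ref{uniI} shows that the resulting need for longer queries is not an artifact of the method.

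The proofs of Lemma~\ref{upper} and Theorem~\ref{sparse} use only that the $z_s$ form a uniformly computable $T$-convergent sequence, starting at $0$, with an irrational limit in $(0,1)$. Let $T\in(0,1)$ be computable, and let $\beta$ be the limit of any computable, increasing, $T$-convergent sequence of rationals. Then $\Pf(\beta)$ is reducible to $\Dom W$ in query size $\lfloor Tn\rfloor+O(1)$. Indeed, this is trivial if $\beta$ is rational. Otherwise, subtract $\lfloor\beta\rfloor$ from the sequence, discard its non-positive terms, and put $0$ in front. Thus the assumption of weak Chaitin $T$-randomness in \cite[Theorem~5.7]{T11} can be dropped.

\end{document}
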